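# Rectified Conditioning Gives an Exponential Advantage in Meta-Learning of Linear Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional meta-learning adapts a linear representation to side information about each task. Often the only such information is the task's few training examples, summarized by a mean embedding. We show that the existing convex model gains little in this case. Whatever the embedding, it needs order $m^{1/3}$ examples per task on an environment of $m$ clusters where $\log m$ are enough. We then show that thresholding the eigenvalues of the conditional representation removes this barrier, and that the resulting model can be trained by online convex optimization. For any convex Lipschitz loss, our meta-algorithm competes in polynomial time with every unknown low-rank matrix structure of the targets. At constant accuracy, its number of examples per task is optimal up to a constant: $r+\log m$ for $m$ hidden orthogonal clusters of rank $r$, and $r+k$ for a rank-$r$ representation that rotates with $k$ hidden continuous parameters. Its excess risk is minimax optimal over Schatten-$4/3$ balls, even among learners that know the structure.

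## 1 Introduction

When many tasks share a low-dimensional linear representation, that representation can be learned efficiently, and new tasks then need few examples [1, 2, 3]. Heterogeneous tasks may have no such common representation. Denevi, Pontil and Ciliberto [4] therefore let the representation depend on side information. They gave a convex meta-algorithm and showed that, for $m$ orthogonal clusters, conditioning improves their excess risk bound by a factor $\sqrt m$.

Their theory takes informative side information as given. Their experiments extract it from the training set, following the use of mean embeddings in earlier work such as [5]. They leave open how this feature map should be chosen and how nonlinear conditioning functions can be learned. Behind both questions is a more basic one: *can an efficient meta-learner obtain the advantage of conditioning when nobody supplies the side information?*

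Earlier work gives partial answers. For finitely many regression vectors, polynomial-time meta-learners use about $\sqrt m$ examples per task [6], or $m^{\delta}$ with sum-of-squares programs whose degree grows with $1/\delta$ [7, 8]. Implicit moment methods reach logarithmic thresholds for Gaussian mixtures [9]. All of these cost at least the number of components, which is exponential in the dimension of a continuous side information. Sparse coding has good transfer bounds, but for a non-convex estimator [10]. Semidefinite regularizers can be learned from fully observed vectors, with local convergence guarantees [11]. Closest in technique are the spectral autoencoders of Hazan and Ma [12]. They fit a linear map on lifted data by convex optimization and decode it spectrally, also from fully observed vectors.

We answer the question with a small change to the model of [4]: subtract a multiple of the identity from the conditional representation and keep the positive part. We call this *rectified conditioning*. The table gives the number of examples per task that suffice for a small constant excess risk in the two examples of Sec. 4.

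| | $m$ orthogonal clusters of rank $r$ | rank $r$, with $k$ continuous parameters |
|---|---|---|
| One representation [4] | $mr$ | $rk$ |
| Observed side information [4] | $r$ | $r$ |
| No side information (Thm. 5) | $r+\log m$ | $r+k$ |

To our knowledge, no polynomial-time method was known to attain $r+k$.

**Contributions and Organization.** Sec. 2 introduces the model. In Sec. 3 we prove that polynomial conditioning on any mean embedding can be replaced by one fixed representation of polynomial rank. For the model of [4] the exponent is three, and it is attained. In Sec. 4 we show that a rectified conditioning function can exploit any hidden low-rank structure, even along the iterates of another learner. In Sec. 5 this yields the meta-algorithm, our main theorem and a matching lower bound. Sec. 6 lists the limitations. The remaining proofs are in the appendix.

## 2 Conditioning on the Training Set

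We write $\|\cdot\|_p$ for the Schatten norms of a matrix, so $\|\cdot\|_\infty$ is the operator norm, and $\|\cdot\|_F=\|\cdot\|_2$. For a symmetric matrix $S$, the matrix $S_+$ is obtained by setting its negative eigenvalues to zero. The letter $c$ denotes universal constants.

**Tasks and Environments.** A task $\mu$ is a distribution of examples $z=(x,y)\in\mathbb R^d\times\mathbb R$, with risk $\mathcal R_\mu(w)=\mathbb E\,\ell(\langle w,x\rangle,y)$. An environment $\rho$ is a distribution over tasks, under which we take $\mathcal R_\mu(0)$ to be integrable. The transfer risk of a rule $\mathcal A$ using $n$ examples is
$$\mathcal E_\rho(\mathcal A)=\mathbb E_{\mu\sim\rho}\,\mathbb E_{Z\sim\mu^n}\,\mathcal R_\mu(\mathcal A(Z)).$$

**Assumption 1.** The loss is convex and $L$-Lipschitz in its first argument. There is $R\ge1$ such that, in every task, $\|x\|\le R$ and $\mathbb E\cosh\langle u,x\rangle\le e^{\|u\|^2/2}$ for all $u$.

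The last condition is sub-Gaussianity, which [4] does not assume. It implies $\mathbb E\,xx^\top\preceq I$. The input distribution may change with the task, and no model is assumed for the labels.

**Quadratic Conditioning.** Given a feature vector $\Phi$, the model of [4] uses the representation $\tau(\Phi)=Q_H(\Phi)+C$, where $H,C\succeq0$ and
$$Q_H(\Phi)=(I_d\otimes\Phi^\top)\,H\,(I_d\otimes\Phi).$$
A mean embedding is a feature vector $\Phi=\frac1n\sum_i\phi(z_i)$. The task is then solved by empirical risk minimization with regularizer $\frac12\langle w,\tau(\Phi)^\dagger w\rangle$, or by gradient descent preconditioned with $\tau(\Phi)$.

**Rectified Conditioning.** Fix a threshold $\lambda>0$. For a $d^2\times d^2$ matrix $H\succeq0$ and $\Phi\in\mathbb R^d$, we use
$$\tau_H(\Phi)=\big(Q_H(\Phi)-\lambda I\big)_+ .\tag{1}$$

**Within-Task Algorithm.** Let $g(w;z)=-L^{-1}\ell'(\langle w,x\rangle,y)\,x$, where $\ell'$ is the right derivative. We run preconditioned gradient descent, conditioning on the running embedding of the gradients. Starting from $w_1=\Phi_1=0$, set
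$$g_i=g(w_i;z_i),\qquad w_{i+1}=w_i+\tfrac1n\,\tau_H(\Phi_i)\,g_i,\qquad \Phi_{i+1}=\Phi_i+\tfrac1n\,g_i.\tag{2}$$
The output is the weighted average
$$\mathcal A_H(Z)=2\sum_{j=1}^n p_jw_j,\qquad p_j=\int_{(j-1)/n}^{j/n}(1-t)\,dt,\qquad \sum_jp_j=\tfrac12 .$$

## 3 The Limits of Polynomial Conditioning

We first show that a better embedding cannot replace the rectifier.

**Definition 1.** A rule has *degree $p$* if there are a map $\phi$ from examples to some real vector space, and a matrix-valued polynomial $\tau$ of degree at most $p$ on that space, such that the output always lies in
$$V(Z)=\operatorname{span}\big\{\tau(\Phi)x_i:\ i\le n,\ \ \Phi\in\operatorname{span}(\phi(z_1),\dots,\phi(z_n))\big\}.$$

Both $\phi$ and $\tau$ may be chosen with full knowledge of the environment. By the representer theorem, quadratic conditioning on a mean embedding has degree two. This holds for either inner algorithm, with or without sample splitting. Eq. (2) with $\lambda=0$ also has degree two.

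**Theorem 1 (Simulation by a Fixed Representation).** *Let $\ell\ge0$. Suppose that every task satisfies $\mu\le\Gamma\mu_0$ for one probability measure $\mu_0$, and let $N=\lceil2\Gamma n\rceil$. For every rule $\mathcal A$ of degree $p$ there is a fixed subspace $V$ with $\dim V\le(N+1)^{p+1}$ and*
$$\mathbb E_{\mu\sim\rho}\inf_{w\in V}\mathcal R_\mu(w)\le\mathcal E_\rho(\mathcal A)+e^{-n/4}\,\mathbb E_{\mu\sim\rho}\mathcal R_\mu(0).$$

*Proof.* Draw a pool $Z_0\sim\mu_0^N$, independently of the task. The map $a\mapsto\tau(\sum_ja_j\phi(z_j))$ is a polynomial in $N$ variables, so it has at most $(N+1)^p$ matrix coefficients. Hence $\dim V(Z_0)\le(N+1)^{p+1}$.

Given $\mu$, accept each point $z$ of the pool with probability $\Gamma^{-1}\frac{d\mu}{d\mu_0}(z)$. The number accepted is binomial with mean at least $2n$. By Chernoff's bound it is below $n$ with probability at most $e^{-n/4}$, and in that case we use $0\in V(Z_0)$. Otherwise the first $n$ accepted points form a sample $Z\sim\mu^n$, and $\mathcal A(Z)\in V(Z_0)$. The inequality thus holds on average over the pool, and hence for some pool. ∎

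Binary tasks with a common input distribution have $\Gamma=2$. On all such environments, quadratic conditioning is matched by a single representation of rank $O(n^3)$. The next result applies this argument to the simplest clustered environment.

**Corollary 2 (Rank-One Clusters).** *Let $x$ be uniform on $\{\pm1\}^m$ and $y=\langle e_a,x\rangle$, where the task index $a$ is uniform on $\{1,\dots,m\}$. For the absolute loss:*

1. *every rule of degree $p$ has transfer risk at least $\frac1{\sqrt2}\big(1-(2n+1)^{p+1}/m\big)$;*
2. *some rule of degree two has transfer risk at most $\sqrt{15m/n^3}$;*
3. *every rule has transfer risk at least $\frac12(1-2^n/m)$.*

*Proof.* Khintchine's inequality [13] gives $\|w-e_a\|/\sqrt2\le\mathcal R_\mu(w)\le\|w-e_a\|$.

For 1, use the pool of $2n$ points $(x_i,\pm1)$. Its subspace $V$ contains the output and is independent of $a$. Moreover $\mathbb E_a\operatorname{dist}(e_a,V)\ge\mathbb E_a\operatorname{dist}(e_a,V)^2=1-\dim V/m$.

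For 2, take $\Phi=\frac1n\sum_iy_ix_i$ and return $\operatorname{diag}(\Phi)^2\Phi$. Coordinate $a$ equals one, and every other coordinate has second moment at most $15/n^3$.

For 3, fix the inputs and any random seed. There are at most $2^n$ possible outputs, and each is at distance less than $1/\sqrt2$ from at most one $e_a$. ∎

## 4 The Advantage of Rectified Conditioning

The risk of Eq. (2) is not convex in $H$. We bound it by an expression that is convex once the trajectory is frozen. Fix a task, run Eq. (2), and let
$$b_i=\mathbb E_{z\sim\mu}\,g(w_i;z),\qquad \bar b=\sum_jp_jb_j .$$
Then $-Lb_i\in\partial\mathcal R_\mu(w_i)$ and $\|b_i\|\le1$. Along this trajectory define, for any $H'\succeq0$,
$$\mathcal L(H')=-\frac1n\sum_{i<j}p_j\,\langle b_j,Q_{H'}(\Phi_i)\,b_i\rangle+\frac2n\Big(\sum_{i=1}^n\|\tau_{H'}(\Phi_i)\|_F^2\Big)^{1/2}.\tag{3}$$
The first term measures progress. It ignores the rectifier and is linear in $H'$. The second term measures noise, and it counts only eigenvalues above the threshold.

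**Theorem 3 (Excess Risk of a Rectified Conditioning Function).** *Let Asm. 1 hold and let the trajectory be generated with $H\succeq0$. For every $w\in\mathbb R^d$,*
$$\mathbb E\,\mathcal R_\mu(\mathcal A_H(Z))-\mathcal R_\mu(w)\le2L\,\mathbb E\big[\langle w,\bar b\rangle+\mathcal L(H)\big]+L\lambda .$$

*Proof.* By convexity, the left side is at most $2L\,\mathbb E\sum_jp_j\langle b_j,w-w_j\rangle$. Write $\tau_i=\tau_H(\Phi_i)$ and
$$w_j=\frac1n\sum_{i<j}\tau_ib_i+m_j,\qquad m_j=\frac1n\sum_{i<j}\tau_i(g_i-b_i).$$
Since $Q_H(\Phi_i)\succeq0$, we have $\|\tau_i-Q_H(\Phi_i)\|_\infty\le\lambda$. Therefore
$$-\sum_jp_j\langle b_j,w_j\rangle\le-\frac1n\sum_{i<j}p_j\langle b_j,Q_H(\Phi_i)b_i\rangle+\frac\lambda2+\sum_jp_j\|m_j\|.$$
Let $v_i=\frac1n(\sum_{l\le i}\|\tau_l\|_F^2)^{1/2}$. As $\sum_jp_j=\frac12$, it suffices to prove $\mathbb E\|m_j\|\le3\,\mathbb E v_n$.

We use a standard stopping argument. Both $\tau_i$ and $v_i$ are determined before $z_i$ is drawn, and $g_i$ has conditional covariance at most $I$. For $u>0$, delete from $m_j$ the increments with $v_i>u$. The resulting martingale has second moment at most $\mathbb E\min(v_n,u)^2$, and it equals $m_j$ when $v_n\le u$. Hence
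$$\mathbb P(\|m_j\|>u)\le\mathbb P(v_n>u)+u^{-2}\,\mathbb E\min(v_n,u)^2 .$$
Integrating over $u$ gives the claim. ∎

**Hidden Structures.** We now describe the environments on which this bound can be made small.

**Definition 2.** A *structure* is a linear map $\mathcal M$ from real matrices of any fixed size to $\mathbb R^d$, with $\|\mathcal M(A)\|\le\|A\|_F$ for all $A$. With $\xi\sim\mathcal N(0,I_d)$, let
$$\omega(\mathcal M)=1+\mathbb E\|\mathcal M^*\xi\|_\infty^2,\qquad \|w\|_{\mathcal M}=\inf\{\|A\|_{4/3}:\mathcal M(A)=w\}.$$

Up to constants, $\omega(\mathcal M)$ is one plus the squared Gaussian width of the image of the nuclear norm ball. This is the usual measure of sample size when $\mathcal M$ is known [14]. If $A$ has rank $q$, then $\|A\|_{4/3}\le q^{1/4}\|A\|_F$.

**Proposition 4 (One Conditioning Function for All Trajectories).** *Let Asm. 1 hold. For every structure $\mathcal M$ there is $H_\star\succeq0$, with $\|H_\star\|_F\le\lambda nd$, such that the following holds. For every task, every $w$, and the trajectory generated with any $H\succeq0$,*
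$$\mathbb E\big[\langle w,\bar b\rangle+\mathcal L(H_\star)\big]\le c\lambda+c\,\|w\|_{\mathcal M}^{4/3}\Big(\frac{\omega(\mathcal M)}{n\lambda}\Big)^{1/3}.$$

The proof is in App. B. We choose $Q_{H_\star}$ proportional to the Hessian of $\Phi\mapsto\|\mathcal M^*\Phi\|_4^4$, so that the linear term of Eq. (3) telescopes along any trajectory. Sampling noise in $\Phi$ gives this Hessian many small eigenvalues, whose total size grows with the dimension. The rectifier deletes them.

**Example 1 (Hidden Clusters).** Let $U_1,\dots,U_m\in\mathbb R^{d\times r}$ have orthonormal columns and mutually orthogonal ranges, as in the clusters example of [4]. Let $\mathcal M^*v$ be block diagonal, with the vectors $U_j^\top v$ as blocks. This is a structure. We have $\|\mathcal M^*\xi\|_\infty=\max_j\|U_j^\top\xi\|$, so Gaussian concentration gives
$$\omega(\mathcal M)\le c(r+\log m).$$
If $w$ lies in the sum of $q$ of the subspaces, then $\|w\|_{\mathcal M}\le q^{1/4}\|w\|$. The case $r=1$ is sparsity in an unknown orthonormal basis.

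**Example 2 (Hidden Continuous Side Information).** Consider the tensor model of [4]:
$$\tau(s)=M(s)^\top M(s),\qquad M(s)=\sum_{h=1}^k\Psi_h(s)M_h,\qquad M_h\in\mathbb R^{r\times d},\quad\|\Psi(s)\|\le1.$$
Suppose that the learner observes none of $s$, $\Psi$ and $M_h$. Let $\kappa=\|\sum_hM_h^\top M_h\|_\infty$ and $\mathcal M^*v=\kappa^{-1/2}[M_1v,\dots,M_kv]$. This is a structure, and $\mathcal M^*\xi$ is an $r\times k$ Gaussian matrix with covariance at most the identity. Hence
$$\omega(\mathcal M)\le c(r+k).$$
Every $w$ in the range of $\tau(s)$ equals $M(s)^\top a$ for some $a$ with $\|a\|^2=\langle w,\tau(s)^\dagger w\rangle$. Then $w=\mathcal M(\sqrt\kappa\,a\Psi(s)^\top)$, so
$$\|w\|_{\mathcal M}^2\le\kappa\,\langle w,\tau(s)^\dagger w\rangle .$$
The table in Sec. 1 refers to the case $M_hM_{h'}^\top=\mathbf 1_{h=h'}I_r$ with $\|\Psi(s)\|=1$. There $\kappa=1$, and $\tau(s)$ projects onto an $r$-dimensional subspace that rotates with $s$. Covering all these subspaces at constant accuracy takes $e^{\Omega(k)}$ clusters.

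## 5 Rectified Meta-Learning Algorithm

Prop. 4 holds on trajectories that $H_\star$ did not generate. It is therefore enough for the meta-learner to have small regret on the losses of Eq. (3) along its own trajectories.

**The Convex Surrogate.** The vectors $b_i$ are unknown. We hold out two further examples $z',z''$ from each training task and use
$$\hat{\mathcal L}(H')=-\frac1n\sum_{i<j}p_j\,\big\langle g(w_j;z''),Q_{H'}(\Phi_i)\,g(w_i;z')\big\rangle+\frac2n\Big(\sum_{i=1}^n\|\tau_{H'}(\Phi_i)\|_F^2\Big)^{1/2}.\tag{4}$$
Given the task and the trajectory, $z'$ and $z''$ are independent. Thus Eq. (4) is an unbiased estimate of Eq. (3).

The quantity $\|S_+\|_F$ is the distance from $S$ to the negative semidefinite cone, so it is convex and 1-Lipschitz in $S$. Hence $\hat{\mathcal L}$ is convex. Since $\|Q_{H'}(\Phi_i)\|_F\le R^2\|H'\|_F$, its Lipschitz constant is at most $R^4/2+2R^2/\sqrt n\le3R^4$. One subgradient is $\sum_i(I_d\otimes\Phi_i)\Delta_i(I_d\otimes\Phi_i^\top)$, where $\Delta_i$ is the symmetric part of
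$$-\frac1n\sum_{j>i}p_j\,g(w_j;z'')\,g(w_i;z')^\top+\frac2n\cdot\frac{\tau_{H'}(\Phi_i)}{\big(\sum_l\|\tau_{H'}(\Phi_l)\|_F^2\big)^{1/2}},$$
with $0/0=0$.

> **Algorithm 1 (Rectified Meta-Learning).**
>
> **Input:** threshold $\lambda$, number of tasks $T$. Set $H_1=0$ and $\gamma=\lambda nd/(3R^4\sqrt T)$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $n+2$ examples from a task $\mu_t\sim\rho$.
> 2. Run Eq. (2) with $H_t$ on the first $n$ examples, and form $\hat{\mathcal L}_t$ by Eq. (4).
> 3. Set $H_{t+1}=\big(H_t-\gamma\nabla\hat{\mathcal L}_t(H_t)\big)_+$.
>
> **Return** $\hat H$, drawn uniformly from $H_1,\dots,H_T$.

Each task costs $O(nd^4+d^6)$ arithmetic operations, counting an eigendecomposition as cubic.

**Theorem 5 (Excess Risk of Alg. 1).** *Let Asm. 1 hold. Let $\mathcal M$ be any structure and $(w_\mu)$ any measurable family of targets. Put $\omega=\omega(\mathcal M)$ and $\alpha=(\mathbb E_{\mu\sim\rho}\|w_\mu\|_{\mathcal M}^{4/3})^{3/4}$. Then*
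$$\mathbb E\,\mathcal E_\rho(\mathcal A_{\hat H})-\mathbb E_{\mu\sim\rho}\mathcal R_\mu(w_\mu)\le cL\left[\lambda+\alpha^{4/3}\Big(\frac{\omega}{n\lambda}\Big)^{1/3}+\frac{\lambda ndR^4}{\sqrt T}\right].$$
*In particular, if $T\ge n^2d^2R^8$ and $\lambda=\alpha(\omega/n)^{1/4}$, the excess risk is at most*
$$cL\,\alpha\,(\omega/n)^{1/4}.\tag{5}$$

*Proof.* Projected online gradient descent [15] gives, for every realization,
$$\frac1T\sum_t\big[\hat{\mathcal L}_t(H_t)-\hat{\mathcal L}_t(H_\star)\big]\le\frac{\|H_\star\|_F^2}{2\gamma T}+\frac{\gamma(3R^4)^2}2\le\frac{3\lambda ndR^4}{\sqrt T}.$$
The matrix $H_t$ is independent of task $t$ and its examples. So in expectation we may replace $\hat{\mathcal L}_t$ by $\mathcal L_t$. Applying Thm. 3 conditionally on $(H_t,\mu_t)$, we bound the excess risk by
$$\frac{2L}T\sum_t\mathbb E\big[\langle w_{\mu_t},\bar b_t\rangle+\mathcal L_t(H_\star)\big]+L\lambda+\frac{6L\lambda ndR^4}{\sqrt T}.$$
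Now apply Prop. 4 to each term, again conditionally on $(H_t,\mu_t)$. ∎

**Hidden Vs. Observed Side Information.** The algorithm does not depend on $\mathcal M$. With $\lambda=\varepsilon$ and $T\ge n^2d^2R^8$, it has excess risk $O(L\varepsilon)$ against every structure for which $n\ge\alpha^4\omega/\varepsilon^4$. For targets of norm at most one, the following sample sizes suffice:

- $n=O((r+\log m)/\varepsilon^4)$ for $m$ orthogonal clusters;
- $n=O((r+k)/\varepsilon^4)$ for the rotating subspaces of Ex. 2;
- $q$ times these numbers if each target lies in a sum of $q$ of the subspaces.

None of these depends on $d$. The number of tasks and the running time stay polynomial even when the number of clusters is exponential. The targets need not be risk minimizers, so the guarantee is agnostic.

**Rectified Vs. Quadratic Conditioning.** In the environment of Cor. 2, Alg. 1 reaches any fixed accuracy with $O(\log m)$ examples per task, which is optimal. Quadratic conditioning needs $\Omega(m^{1/3})$, for every embedding and every number of tasks. So does Eq. (2) with $\lambda=0$. The exponential gap is therefore due to the rectifier.

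**Comparison to a Learner That Knows the Structure.** The next result, proved in App. C, shows that Eq. (5) cannot be improved.

**Proposition 6 (Lower Bound).** *Let $k\le r$ and $d=rk$, and let $\mathcal M$ identify $\mathbb R^{r\times k}$ with $\mathbb R^d$. Take the absolute loss and inputs uniform on $\{\pm1\}^d$. The following statements cover all rules, including those that know the environment.*

1. *If $q\le k$ and $n\le qr/2$, there is an environment of unit-norm targets of rank at most $q$ on which every rule has excess risk at least $1/\sqrt8$.*
2. *If $r\le n\le d/2$ and $\alpha>0$, there is an environment with $\|w_\mu\|_{\mathcal M}\le\alpha$ on which every rule has excess risk at least $\frac\alpha4(r/n)^{1/4}$.*

Here $\omega(\mathcal M)\le cr$. Thus, over Schatten-$4/3$ balls and throughout the range $r\le n\le d/2$, ignorance of the structure and the restriction to polynomial time together cost only a constant factor.

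**Remark 1 (Origin of the Techniques).** The dimension count in Sec. 3 extends the span argument of Warmuth and Vishwanathan [16]. Schatten-norm potentials are standard in online learning [17], as is the view of mirror descent as gradient descent preconditioned by a Hessian [18]. Minimizing regret on the learner's own trajectories is the idea behind DAgger [19]. Tolerating an operator-norm error before a spectral step appears in [12]. The new steps are the convex bound of Thm. 3 and the comparator of Prop. 4.

## 6 Conclusion

With quadratic conditioning, a mean embedding gains at most a cube root over the rank of a fixed representation. After one rectification, the plain embedding of the gradients is enough to exploit hidden clusters and hidden continuous side information. The method runs in polynomial time and, at constant accuracy, uses the optimal number of examples.

Three limitations remain. First, the exponent $1/4$ is optimal over Schatten-$4/3$ balls, but for targets of fixed rank the rate $n^{-1/2}$ is statistically possible, and we do not attain it. Second, overlap between the subspaces enters polynomially, through $\kappa$ in Ex. 2. Third, the number of tasks is a polynomial of high degree, which we have not optimized.

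# Appendix

App. A controls the noise in the embedding. App. B proves Prop. 4, and App. C proves Prop. 6. In the first two we fix a task, a trajectory parameter $H$ and a structure $\mathcal M$. We write $\omega=\omega(\mathcal M)$ and $\hat v=\mathcal M^*v$, so that $\|\hat v\|_F\le\|v\|$.

## A Noise in the Embedding

We use the following form of Talagrand's comparison theorem, due to van Handel [20] and building on Liu [21].

**Fact.** *There is a universal $c_0\ge1$ such that, if a random vector $\chi$ satisfies $\mathbb E\,e^{\langle u,\chi\rangle}\le e^{\|u\|^2/2}$ for all $u$, then $\mathbb Ef(\chi)\le\mathbb Ef(c_0\xi)$ for every convex $f$, where $\xi$ is standard Gaussian.*

Define
$$\sigma=\frac{4c_0}{\sqrt n},\qquad\delta=\sigma\sqrt\omega,\qquad N_i=\Phi_i-\frac1n\sum_{j<i}b_j,\qquad h(v)=\min_{\|E\|_\infty\le\delta}\|\hat v-E\|_F .$$

**Lemma 7.** *For every $i$, we have $\mathbb E\,(h(N_i)+1/n)^4\le\sigma^4$.*

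*Proof.* Condition on $z_1,\dots,z_{j-1}$, and let $g_j'$ be an independent copy of $g_j$. Jensen's inequality, symmetry and the convexity of $\cosh$ give
$$\mathbb E\,e^{\langle u,g_j-b_j\rangle}\le\mathbb E\cosh\langle u,g_j-g_j'\rangle\le\mathbb E\cosh\langle2u,g_j\rangle\le\mathbb E\cosh\langle2u,x\rangle\le e^{2\|u\|^2}.$$
Iterating, we get $\mathbb E\,e^{\langle u,N_i\rangle}\le e^{2\|u\|^2/n}$. The function $h^4$ is convex, so the Fact yields $\mathbb E\,h(N_i)^4\le\mathbb E\,h(\sigma\xi/2)^4$.

The function $h$ is 1-Lipschitz. By Markov's inequality, $h(\sigma\xi/2)=0$ with probability at least $3/4$. The Gaussian isoperimetric inequality then gives $\mathbb P(h(\sigma\xi/2)>t)\le\mathbb P(\sigma\xi_1/2>t)$ for $t>0$. Hence $\mathbb E\,h(N_i)^4\le\frac32(\sigma/2)^4$. Since $1/n\le\sigma/4$, Minkowski's inequality finishes the proof. ∎

## B Proof of Prop. 4

**Step 1: the comparator.** Let $\psi(Y)=\frac14\|Y\|_4^4$. Its gradient is $YY^\top Y$, and its Hessian is the self-adjoint operator
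$$\mathcal H_Y(U)=YY^\top U+YU^\top Y+UY^\top Y .$$
Expanding the squares shows that
$$\langle U,\mathcal H_Y(U)\rangle=\|UY^\top\|_F^2+\tfrac12\|Y^\top U+U^\top Y\|_F^2\le\|UY^\top\|_F^2+2\|Y^\top U\|_F^2 .\tag{6}$$
Define a linear map $J$ on $\mathbb R^d\otimes\mathbb R^d$ by
$$J(u\otimes v)=\Big(\hat u\hat v^\top,\ \tfrac1{\sqrt2}(\hat v^\top\hat u+\hat u^\top\hat v)\Big),$$
and set
$$H_\star=\eta\,J^*J\succeq0,\qquad\eta=\frac\lambda{6\delta^2}=\frac{\lambda n}{96c_0^2\,\omega}.$$
We have $\langle u,Q_{H_\star}(v)u\rangle=\eta\|J(u\otimes v)\|^2$. By Eq. (6), this means
$$Q_{H_\star}(v)=\eta\,\mathcal M\,\mathcal H_{\hat v}\,\mathcal M^* .$$
Eq. (6) also gives $\|J(u\otimes v)\|^2\le3\|u\|^2\|\hat v\|_\infty^2$. Consequently
$$\|H_\star\|_F\le\operatorname{Tr}H_\star=\eta\sum_{l=1}^d\mathbb E\|J(e_l\otimes\xi)\|^2\le3\eta d\omega\le\lambda nd .$$

**Step 2: interpolation.** Let $X:[0,1]\to$ matrices be the continuous path with $X(0)=0$ and derivative $\dot X=\hat b_i$ on $I_i=((i-1)/n,\,i/n)$. For $t\in I_i$ put
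$$Y(t)=\hat\Phi_i,\qquad a(t)=\|X(t)\|_4,\qquad\zeta(t)=h(N_i)+\tfrac1n,\qquad\nu(t)=\delta+\zeta(t).$$
We have $\|\dot X\|_F\le1$. By the definition of $h$,
$$Y=X+E+E',\qquad\|E\|_\infty\le\delta,\qquad\|E'\|_F\le\zeta .\tag{7}$$
In particular, $\|Y-X\|_\infty\le\nu$.

Let $\bar a$ and $\bar\zeta$ be the $L^4[0,1]$ norms of $a$ and $\zeta$. Let $\bar\nu=\delta+\bar\zeta$, which bounds the $L^2[0,1]$ norm of $\nu$. By Lemma 7,
$$\mathbb E\,\bar\zeta^2\le\sigma^2,\qquad\mathbb E\,\bar\nu^2\le4\delta^2 .\tag{8}$$
The weights $p_j$ were chosen so that $\mathcal M^*\bar b=\int_0^1X(t)\,dt$. Hölder's inequality therefore gives
$$\langle w,\bar b\rangle\le\|w\|_{\mathcal M}\,\bar a .\tag{9}$$

**Step 3: the linear term.** Fix $u\in[0,1]$ and consider $t\mapsto\psi(X(t))+\langle\nabla\psi(X(t)),X(u)-X(t)\rangle$. Integrating its derivative from $0$ to $u$ gives
$$\psi(X(u))=\int_0^u\big\langle X(u)-X(t),\mathcal H_{X(t)}(\dot X(t))\big\rangle\,dt .$$
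Integrating over $u$, we obtain
$$\frac{\bar a^4}4=\int_0^1\langle D,\mathcal H_X(\dot X)\rangle\,dt,\qquad D(t)=\int_t^1\big(X(u)-X(t)\big)du=\int_t^1(1-u)\dot X(u)\,du .\tag{10}$$
The first formula for $D$ gives $\|D\|_4\le\bar a+a$, and the second gives $\|D\|_F\le\frac12$.

For $t\in I_i$ let $\tilde D(t)=D(i/n)=\sum_{j>i}p_j\hat b_j$. Then $\|\tilde D-D\|_F\le1/n$, and
$$\frac1n\sum_{i<j}p_j\langle b_j,Q_{H_\star}(\Phi_i)b_i\rangle=\eta\int_0^1\langle\tilde D,\mathcal H_Y(\dot X)\rangle\,dt .$$
We compare this integrand with the one in Eq. (10). First, since $1/n\le\min(\nu,1)$,
$$|\langle\tilde D-D,\mathcal H_Y(\dot X)\rangle|\le\tfrac3n\|Y\|_\infty^2\le6\nu a^2+6\nu^2 .$$
Next, expand $\langle D,(\mathcal H_Y-\mathcal H_X)(\dot X)\rangle$ into traces of products of four matrices.

- Six terms contain one factor $X$ and one factor $Y-X$. By Hölder's inequality, each is at most $\|D\|_4\|X\|_4\|Y-X\|_\infty\|\dot X\|_F\le(\bar a+a)\,a\nu$ in absolute value.
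- Three terms contain two factors $Y-X$. Each is at most $\nu^2/2$ in absolute value.

We have $\int\nu a^2\le\bar\nu\bar a^2$ and $\int\nu a\le\bar\nu\bar a$. Summing these errors gives
$$\frac1n\sum_{i<j}p_j\langle b_j,Q_{H_\star}(\Phi_i)b_i\rangle\ge\eta\Big(\frac{\bar a^4}4-18\,\bar\nu\bar a^2-8\,\bar\nu^2\Big).\tag{11}$$

**Step 4: the rectified term.** Fix $t\in I_i$, and let
$$P=(YY^\top-2\delta^2I)_+,\qquad P'=(Y^\top Y-2\delta^2I)_+ .$$
By Eq. (7) and Weyl's inequality, the singular values satisfy $s_l(Y)\le s_l(X+E')+\delta$. Hence $s_l(Y)^2-2\delta^2\le2s_l(X+E')^2$, and
$$\|P\|_F=\|P'\|_F\le2\|X+E'\|_4^2\le2(a+\zeta)^2 .$$
Define the symmetric $d\times d$ matrix $S$ by $Su=\eta\,\mathcal M(2P\hat u+\hat uP')$. Eq. (6) gives
$$\langle u,Q_{H_\star}(\Phi_i)u\rangle\le\langle u,Su\rangle+6\eta\delta^2\|\hat u\|_F^2\le\langle u,Su\rangle+\lambda\|u\|^2 .$$
Thus $Q_{H_\star}(\Phi_i)-\lambda I-S$ is negative semidefinite. Since $\|\tau_{H_\star}(\Phi_i)\|_F$ is the distance from $Q_{H_\star}(\Phi_i)-\lambda I$ to that cone, it is at most $\|S\|_F$. Moreover,
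$$\|S\|_F^2=\mathbb E_\xi\|S\xi\|^2\le9\eta^2\|P\|_F^2\,\mathbb E\|\hat\xi\|_\infty^2\le36\,\eta^2\omega\,(a+\zeta)^4 .$$
Integrating over $t$ and using $\sqrt{\omega/n}\le\delta/4$, we get
$$\frac2n\Big(\sum_i\|\tau_{H_\star}(\Phi_i)\|_F^2\Big)^{1/2}\le12\,\eta\sqrt{\frac\omega n}\,(\bar a+\bar\zeta)^2\le6\,\eta\delta\,(\bar a^2+\bar\zeta^2).\tag{12}$$

**Step 5: conclusion.** Combine Eqs. (9), (11) and (12). Using $\delta\le\bar\nu$ and $24\,\bar\nu\bar a^2\le\bar a^4/8+1152\,\bar\nu^2$, we find
$$\langle w,\bar b\rangle+\mathcal L(H_\star)\le\|w\|_{\mathcal M}\,\bar a-\frac{\eta\,\bar a^4}8+\eta\big(1160\,\bar\nu^2+6\,\delta\bar\zeta^2\big).$$
For every $\bar a\ge0$, the first two terms sum to at most
$$\|w\|_{\mathcal M}^{4/3}\,\eta^{-1/3}\le c\,\|w\|_{\mathcal M}^{4/3}\Big(\frac\omega{n\lambda}\Big)^{1/3}.$$
By Eq. (8) and $\sigma^2\le4c_0\delta$, the last term has expectation at most $c\,\eta\delta^2\le c\lambda$. ∎

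## C Proof of Prop. 6

For part 1, let $W$ be the space of matrices supported on the first $q$ columns. It has dimension $qr\ge2n$. Draw $w$ uniformly from the unit sphere of $W$ and let $y=\langle w,x\rangle$, so that the optimal risk is zero.

Given the training inputs, let $w_\perp$ be the projection of $w$ onto $W\cap\{x_1,\dots,x_n\}^\perp$. This subspace has dimension at least $qr/2$. The reflection $w\mapsto w-2w_\perp$ preserves the law of $w$ and all the training labels. Hence, for any predictor $f$ computed from the training set, the triangle inequality and Khintchine's inequality give
$$\mathbb E\,|f(x)-\langle w,x\rangle|\ge\mathbb E\,|\langle w_\perp,x\rangle|\ge\frac{\mathbb E\|w_\perp\|}{\sqrt2}\ge\frac{\mathbb E\|w_\perp\|^2}{\sqrt2}\ge\frac1{\sqrt8}.$$

For part 2, take $q=\lceil2n/r\rceil$, which satisfies $q\le k$ and $q\le3n/r$. Scale the targets of part 1 by $\alpha q^{-1/4}$. Then $\|w\|_{\mathcal M}\le\alpha$, and the excess risk is at least
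$$\frac{\alpha q^{-1/4}}{\sqrt8}\ge\frac\alpha4\Big(\frac rn\Big)^{1/4}.$$
∎
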